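# What Are Variable Blocks Worth? Tight Logarithmic Gaps for Greedy Block Coordinate Descent with Diagonal Updates on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy block coordinate descent (BCD) can choose its blocks from a fixed partition of the $n$ variables, or it can use "variable" blocks and choose any set of at most $\tau$ variables. In a single iteration, variable blocks can guarantee $\tau$ times more progress. We determine how much of this advantage survives in the worst-case convergence rate on strongly convex quadratics, when step sizes come from upper bounds on the block curvature and the partition is chosen as well as possible. We show that (i) the advantage is at most $\pi$ for the Gauss-Southwell rule; (ii) its largest value is $\Theta(\min\{\tau,\log n\})$ for the Gauss-Southwell-Lipschitz rule; and (iii) its largest value is $\Theta(\min\{\tau,\log N/\log\log N\})$ for the Gauss-Southwell-Diagonal rule with the best diagonal matrices, where $N=\lceil n/\tau\rceil$. We also find, up to an absolute constant, the best rate that any such diagonal matrices give on each problem. The logarithmic upper bounds use the solution of the Kadison–Singer problem, and the lower bounds come from explicit quadratics.

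**Keywords:** block coordinate descent, greedy algorithms, convergence rates, lower bounds, matrix paving

## 1. Introduction

Block coordinate descent methods solve large optimization problems by changing a few variables at a time. Nutini, Laradji and Schmidt (2022) organize their design around three choices: which blocks are available, how a block is selected, and how it is updated. They analyze four greedy selection rules: Gauss-Southwell (GS) and its Lipschitz (GSL), diagonal (GSD) and quadratic (GSQ) refinements.

One of their main recommendations is to use greedy rules with variable blocks. The largest entries of the gradient may be spread over different blocks of a partition, and a variable block can collect them all. This can improve the progress bound for one GS iteration by a factor of $\tau$. (They state $\tau^2$, but $\tau$ squared entries sum to at most $\tau$ times the largest.) However, their new rules appear intractable in general with variable blocks. They also leave open how to choose the diagonal matrices in the GSD rule, and why sorting by Lipschitz constants gives good partitions.

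In this work we ask how far variable blocks can improve on the *best* partition. The table gives the largest ratio of worst-case rates over strongly convex quadratics. Blocks have at most $\tau$ variables, $2\le\tau<n$, $N=\lceil n/\tau\rceil$, and each rule uses its matching update without a line-search.

| Rule | Curvature bound used on a block | Largest advantage of variable blocks |
|---|---|---|
| GS, tractable GSD | one diagonal matrix valid for all blocks | at most $\pi$ |
| GSL | the block Lipschitz constant | $\Theta(\min\{\tau,\log n\})$ |
| GSD | the best block-dependent diagonal matrices | $\Theta(\min\{\tau,\log N/\log\log N\})$ |
| GSQ | the sub-Hessian | unbounded |

For small $N$ we read $\log N/\log\log N$ as a constant. The last row is essentially due to Tu et al. (2017), which is the closest earlier work. They show that with *exact* updates, randomly sampled blocks can beat every partition by an arbitrary factor. The other rows show that gradient and diagonal updates behave very differently, and to our knowledge they are new.

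Section 2 sets up the problem and Section 3 collects two known tools. Our contributions follow.

- In Section 4 we prove the upper bounds. We also show that the best GSD rate is, up to constants, the smaller of $\tau$ times the single-coordinate rate and the rate of optimally scaled gradient descent. At most $3N$ overlapping blocks attain it up to a constant.
- In Section 5 we construct quadratics on which every partition loses the stated logarithmic factors.
- In Section 6 we show that sorting by Lipschitz constants can lose a factor of order $\tau$, while a randomized, weighted variant of sorting loses only $O(\log n)$.

## 2. Block Coordinate Descent Algorithms

### 2.1 Problems of Interest

We minimize a differentiable function $f$ on $\mathbb R^n$ with optimal value $f^*$. We assume that there are positive-definite matrices $M$ and $S$ such that, for all $x$ and $d$,

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac12 d^TMd,\tag{1}$$

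$$f(x)-f^*\le\tfrac12\nabla f(x)^TS^{-1}\nabla f(x).\tag{2}$$

For a strongly convex quadratic with Hessian $A$ we always take $M=S=A$, so that both are equalities. Our upper bounds hold for any pair $(M,S)$. They therefore also cover the rates guaranteed by (1) and (2) for problems like L2-regularized logistic regression, where we can take $S=\sigma I$.

A *block* is a non-empty set $b\subseteq\{1,\dots,n\}$ of size at most $\tau$, where $2\le\tau\le n$. We write $L_i=M_{ii}$ and $L_b=\|M_{bb}\|$, using the spectral norm.

### 2.2 Block Selection and Update Rules

We call a matrix $H_b$ *valid* for $b$ if $H_b\succeq M_{bb}$. By (1), the update

$$x_b\leftarrow x_b-H_b^{-1}\nabla_bf(x)\tag{3}$$

then decreases $f$ by at least $\frac12\nabla_bf(x)^TH_b^{-1}\nabla_bf(x)$.

A *scheme* is a family $\mathcal B$ of blocks covering all coordinates, together with a valid $H_b$ for each block. Let $P_b$ be $H_b^{-1}$ padded with zeros to size $n\times n$. We define

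$$\|g\|_{\mathcal B}^2=\max_{b\in\mathcal B}g^TP_bg,\qquad \mu=\min_{g\ne0}\frac{\|g\|_{\mathcal B}^2}{g^TS^{-1}g},$$

and we call $\mu$ the *rate* of the scheme. The greedy rule picks a block attaining $\|\nabla f(x)\|_{\mathcal B}$. By (2), it satisfies

$$f(x^k)-f^*\le(1-\mu)^k\,[f(x^0)-f^*].$$

For quadratics, $\mu$ is exactly the Polyak-Łojasiewicz (PL) constant in Nutini et al. (2022, Section 3.5).

The four classes of schemes differ in their matrices:

1. **GS:** $H_b=D_{bb}$ for a single diagonal matrix $D$. A multiple of the identity gives the classic rule, and a general $D$ gives the tractable GSD rules of Nutini et al. (2022, Section 4.1).
2. **GSL:** $H_b=L_bI$.
3. **GSD:** $H_b$ is any valid diagonal matrix, with entries $H_{b,i}$.
4. **GSQ:** $H_b=M_{bb}$.

### 2.3 Fixed vs. Variable Blocks

For a class R, let $\mu^{\rm VB}_{\rm R}$ be the supremum of the rate over schemes in R where $\mathcal B$ contains all blocks. Let $\mu^{\rm FB}_{\rm R}$ be the supremum over schemes in R where $\mathcal B$ is a partition.

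On quadratics these rates determine actual iteration counts, even for selection rules that look ahead.

**Proposition 1.** *Let $f$ be a strongly convex quadratic with Hessian $A$ and minimizer $x^*$. Suppose that $g\neq 0$ satisfies $g_b^TH_b^{-1}g_b\le\alpha\,g^TA^{-1}g$ for every block and valid matrix that a method may use. Starting from $x^0=x^*+A^{-1}g$, any $k$ updates (3) of the method satisfy*
$$f(x^k)-f^*\ge(1-4\alpha k)\,[f(x^0)-f^*].$$

**Proof.** Let $\Delta=f(x^0)-f(x^k)$. Let $s_j$ be the length of step $j$ in the norm defined by the matrix used at that step. This step decreases $f$ by at least $s_j^2/2$, so $\sum_js_j\le\sqrt{2k\Delta}$. Convexity and the Cauchy–Schwarz inequality give
$$\Delta\le\langle g,x^0-x^k\rangle\le\sqrt{\alpha\, g^TA^{-1}g}\,\sqrt{2k\Delta}.$$
Since $g^TA^{-1}g=2[f(x^0)-f^*]$, the result follows. ∎

Thus, for a scheme with rate $\mu$, there is a starting point from which every selection rule needs at least $1/(8\mu)$ iterations to halve the error. The greedy rule never needs more than $\lceil1/\mu\rceil$.

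## 3. Averaging and Paving

Let $a_i$ be column $i$ of $M^{1/2}$, so that $L_i=\|a_i\|^2$. A Gram matrix has the same norm as the corresponding sum of outer products. Hence $L_b=\|\sum_{i\in b}a_ia_i^T\|$, and

$$\text{a positive diagonal } H_b\text{ is valid}\iff\sum_{i\in b}\frac{a_ia_i^T}{H_{b,i}}\preceq I.\tag{4}$$

### 3.1 From Greedy Rules to Weights

A maximum is at least a weighted average. So for weights $y_b\ge0$ and $\beta>0$,

$$\sum_{b\in\mathcal B}y_bP_b\succeq\beta S^{-1}\quad\Longrightarrow\quad\mu\ge\frac{\beta}{\sum_by_b}.\tag{5}$$

This is the usual comparison of greedy and random selection (see Gower et al., 2019). For diagonal matrices it has a converse, which is a form of the $\pi/2$ theorem of Grothendieck and of Nesterov (1998). We include the short proof.

**Lemma 2.** *Let $\mathcal W$ be a non-empty compact convex set of non-negative diagonal matrices. Let $\beta$ be the largest number such that some $W\in\mathcal W$ satisfies $W\succeq\beta S^{-1}$. Then there is a $g\ne0$ with*
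$$g^TWg\le\tfrac\pi2\,\beta\,g^TS^{-1}g\qquad\text{for all }W\in\mathcal W.$$

**Proof.** By the minimax theorem, there is a $G\succeq0$ with $\operatorname{tr}(S^{-1}G)=1$ and $\operatorname{tr}(WG)\le\beta$ for all $W\in\mathcal W$. Draw $\xi\sim\mathcal N(0,G)$ and set $g_i=\sqrt{G_{ii}}\operatorname{sign}(\xi_i)$. Each $W$ is diagonal, so $g^TWg\le\operatorname{tr}(WG)\le\beta$.

With $c=\sqrt{2/\pi}$ we have $\mathbb E[g\xi^T]=cG$. Therefore
$$0\preceq\mathbb E[(g-c\xi)(g-c\xi)^T]=\mathbb E[gg^T]-c^2G.$$
It follows that some outcome has $g^TS^{-1}g\ge2/\pi$. ∎

We can apply the lemma to the convex hull of the $P_b$. For any scheme with diagonal matrices and rate $\mu$, this gives a probability vector $p$ with

$$\sum_{b\in\mathcal B}p_bP_b\succeq\frac{2\mu}{\pi}S^{-1}.\tag{6}$$

### 3.2 From Weights to Partitions

Needell and Tropp (2014) use matrix paving to choose blocks for the Kaczmarz method, and Nutini et al. (2022) note its relevance to BCD. We rely on the theorem that solved the Kadison–Singer problem (Marcus, Spielman and Srivastava, 2015, Theorem 1.4). It concerns independent, finitely supported random vectors $v_i$ with $\sum_i\mathbb E[v_iv_i^T]=I$ and $\mathbb E\|v_i\|^2\le\epsilon$. It states that $\|\sum_iv_iv_i^T\|\le(1+\sqrt\epsilon)^2$ with positive probability.

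The next lemma follows by the argument of their Corollary 1.5.

**Lemma 3.** *Consider finitely many items $i$ and bins $j$, vectors $u_{ij}\in\mathbb R^d$, and numbers $\phi_{ij}\ge0$ with $\sum_j\phi_{ij}=1$. Suppose that $\|u_{ij}\|\le1$ whenever $\phi_{ij}>0$, and that $\sum_i\phi_{ij}u_{ij}u_{ij}^T\preceq I$ for all $j$. Then each item can be assigned to one bin so that*
$$\Big\|\sum_{i\text{ in bin }j}u_{ij}u_{ij}^T\Big\|\le4\qquad\text{for all }j.$$

**Proof.** Take a direct sum of copies of $\mathbb R^d$, one for each bin. Independently for each $i$, let $v_i$ be $u_{ij}$ placed in copy $j$, with probability $\phi_{ij}$. Then $\mathbb E\|v_i\|^2\le1$ and $\sum_i\mathbb E[v_iv_i^T]\preceq I$. An eigendecomposition of the difference gives deterministic vectors of norm at most one that complete this sum to $I$. Now apply the theorem with $\epsilon=1$. ∎

Taking $r$ bins, $\phi_{ij}=1/r$ and $u_{ij}=\sqrt r\,v_i$ gives the standard special case:

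**(P)** *If $\sum_iv_iv_i^T\preceq I$ and all $\|v_i\|^2\le1/r$, then the vectors can be split into $r$ groups, each with $\|\sum v_iv_i^T\|\le4/r$.*

## 4. Fixed Blocks That Compete with Variable Blocks

### 4.1 Block Gauss-Southwell

When one diagonal matrix is valid for every block, sorting suffices. The summation argument below also appears in Needell and Ward (2017, Section 3.1).

**Theorem 4.** *Let the diagonal matrix $D$ be valid on all blocks, and let $\mu$ be its rate with variable blocks. Some partition into $N$ blocks has rate at least $\mu/\pi$ with the same $D$. If $S=\sigma I$, sorting the $D_{ii}$ gives such a partition.*

**Proof.** Take $p$ from (6) and let $q_i=\sum_{b\ni i}p_b$. Then
$$q_i\le1,\qquad \sum_iq_i\le\tau,\qquad \operatorname{diag}(q_i/D_{ii})\succeq(2\mu/\pi)S^{-1}.$$
Sort the coordinates by decreasing $q_i$, and cut the list into blocks of size $\tau$ (the last may be smaller). Set $y_b=\max_{i\in b}q_i$. The first $y_b$ is at most one, and each later one is at most the average of $q$ over the preceding block. So $\sum_by_b\le2$, and (5) gives the bound.

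If $S=\sigma I$, we can decrease each $q_i$ to $2\mu D_{ii}/(\pi\sigma)$ and keep all three properties. ∎

For $D_{ii}=\tau L_i$ and $S=\sigma I$, this is the sorting strategy of Nutini et al. (2022).

### 4.2 Block Gauss-Southwell-Lipschitz

The GSL rule can search exponentially many blocks for those with small $L_b$. We first show that any fractional cover by blocks can be rounded to a partition with a constant loss. This avoids the logarithm that is lost in general set cover problems.

**Lemma 5.** *Let $T$ be a non-empty set of coordinates, and let the block weights $z_b\ge0$ satisfy $\sum_{b\ni i}z_b\ge1$ for all $i\in T$. Put $F=\sum_bz_bL_b$. Then $T$ has a partition into blocks with $\sum_bL_b\le512F$.*

**Proof.** The blocks with $L_b>2F$ have total weight at most $1/2$. Delete them and double the remaining weights. The covering condition still holds, and now $\sum_bz_bL_b\le2F$.

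For $k\ge0$ let $c_k=2^{1-k}F$, and say that $b$ has level $k$ if $c_k/2<L_b\le c_k$. Let $Z_k$ be the total weight at level $k$, and open $\lceil Z_k\rceil$ bins for this level. We have
$$\sum_kc_k\lceil Z_k\rceil\le\sum_kc_kZ_k+\sum_kc_k\le8F.$$

For $i\in T$ and a bin $j$ at level $k$, define
$$\phi_{ij}=\frac{1}{\lceil Z_k\rceil}\cdot\frac{\sum_{b\ni i,\ b\text{ at level }k}z_b}{\sum_{b\ni i}z_b},\qquad u_{ij}=\Big(\frac{a_i}{\sqrt{2c_k}},\frac1{\sqrt{2\tau}}\Big)\in\mathbb R^{n+1}.$$
Then $\sum_j\phi_{ij}=1$. Since $\sum_{b\ni i}z_b\ge1$, summing over the blocks at level $k$ gives
$$\sum_i\phi_{ij}a_ia_i^T\preceq c_kI,\qquad\sum_i\phi_{ij}\le\tau.$$
Together with $u_{ij}u_{ij}^T\preceq\operatorname{diag}(a_ia_i^T/c_k,\,1/\tau)$, this shows that $\sum_i\phi_{ij}u_{ij}u_{ij}^T\preceq I$. If $\phi_{ij}>0$ then $L_i\le c_k$, so $\|u_{ij}\|\le1$.

Lemma 3 now assigns the coordinates to bins. Restricting its bound to the two diagonal blocks shows that a bin at level $k$ has $\|\sum a_ia_i^T\|\le8c_k$ and holds at most $8\tau$ coordinates. Cut each bin into at most eight blocks. Then $\sum_bL_b\le64\sum_kc_k\lceil Z_k\rceil\le512F$. ∎

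**Theorem 6.** *For all positive-definite $M$ and $S$,*
$$\mu^{\rm VB}_{\rm GSL}\le\frac\pi2\min\{\tau,\;1+2048(\log_2n+3)\}\;\mu^{\rm FB}_{\rm GSL}.$$
*If $S=\sigma I$, then $\mu^{\rm VB}_{\rm GSL}\le256\pi\,\mu^{\rm FB}_{\rm GSL}$.*

**Proof.** Write $\mu=\mu^{\rm VB}_{\rm GSL}$, take $p$ from (6), and let $w_i=\sum_{b\ni i}p_b/L_b$. Then $\operatorname{diag}(w)\succeq(2\mu/\pi)S^{-1}$. By (5), any partition has rate at least $2\mu/(\pi Y)$, where
$$Y=\sum_{b\text{ in the partition}}L_b\max_{i\in b}w_i.$$
The partition into singletons has $Y=\sum_iw_iL_i\le\tau$, because $L_i\le L_b$ for $i\in b$.

For the logarithmic bound, make every coordinate with $w_iL_i\le1/n$ a singleton. These contribute at most one to $Y$. Divide the other coordinates into the sets $T_k$ on which $2^{k-1}<w_i\le2^k$, for $k\in\mathbb Z$. Let
$$R_k=\{b:\ 2^{-k}/n<L_b\le2^{2-k}\}.$$

Fix $i\in T_k$. Every block containing $i$ has $L_b\ge L_i>2^{-k}/n$. The blocks with $L_b>2^{2-k}$ contribute at most $2^{k-2}$ to $w_i$, so the blocks in $R_k$ contribute at least $2^{k-2}$. Hence the weights $z_b=2^{2-k}p_b/L_b$ on $R_k$ cover $T_k$.

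By Lemma 5, $T_k$ has a partition that contributes at most
$$2^k\cdot512\cdot2^{2-k}\sum_{b\in R_k}p_b=2048\sum_{b\in R_k}p_b$$
to $Y$. Each block lies in at most $\log_2n+3$ of the sets $R_k$, which proves the first claim.

If $S=\sigma I$, then every $w_i$ is at least $w_0=2\mu/(\pi\sigma)$. Lemma 5 with $z_b=p_b/(w_0L_b)$ gives a partition of all coordinates with $\sum_bL_b\le512/w_0$. Taking $y_b=L_b$ in (5), its rate is at least $\sigma w_0/512=\mu/(256\pi)$. ∎

These partitions may contain blocks with fewer than $\tau$ variables.

### 4.3 Block Gauss-Southwell-Diagonal

With the GSD rule we also choose a diagonal matrix for each block. Let $\mathcal W^*$ be the set of matrices $W=\operatorname{diag}(w)$ with

$$w\ge0,\qquad\sum_iw_ia_ia_i^T\preceq I,\qquad\sum_iw_iL_i\le\tau.$$

By (4), $\mathcal W^*$ contains $P_b$ for every block and every valid diagonal $H_b$. This suggests the semidefinite program

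$$\nu=\max\{\beta:\ W\succeq\beta S^{-1},\ W\in\mathcal W^*\}.\tag{7}$$

Fix an optimal $W$. Its diagonal is positive because $\nu>0$. Define $v_i=\sqrt{w_i}\,a_i$ and $q_i=\|v_i\|^2=w_iL_i$, so that

$$\sum_iv_iv_i^T\preceq I,\qquad0<q_i\le1,\qquad\sum_iq_i\le\tau.\tag{8}$$

Let $\mu_1$ be the rate of GSL with single coordinates. Let $\mu_{\rm full}$ be the best rate of gradient descent with a diagonal bound $D\succeq M$. That is, $\mu_{\rm full}$ is the largest $\beta$ with $D^{-1}\succeq\beta S^{-1}$ for some such $D$.

**Theorem 7.** *Let $\bar\mu=\min\{\tau\mu_1,\mu_{\rm full}\}$. For all positive-definite $M$ and $S$,*
$$\frac{\nu}{12}\le\mu^{\rm VB}_{\rm GSD}\le\frac\pi2\,\nu\qquad\text{and}\qquad\frac{\bar\mu}\pi\le\nu\le\bar\mu.$$
*Some GSD scheme with at most $3N$ blocks has rate at least $\nu/12$.*

**Proof.** Lemma 2 applied to $\mathcal W^*$ gives $\mu^{\rm VB}_{\rm GSD}\le\pi\nu/2$.

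To build the scheme, replace each $v_i$ by $k_i=\lceil Nq_i\rceil$ copies of $v_i/\sqrt{k_i}$. There are at most $n+N\tau\le2N\tau$ copies, each with squared norm at most $1/N$. Split them into $N$ groups using (P), and cut the groups into pieces of at most $\tau$ copies. This needs at most $3N$ pieces.

To a piece containing $r_i$ copies of coordinate $i$, associate the matrix
$$P=\tfrac N4\operatorname{diag}(r_iw_i/k_i).$$
By (P) and (4), it is the padded inverse of a valid matrix on its support. If several pieces have the same support, replace each of their matrices by the average, which is still valid by (4). The matrices of all the pieces sum to $(N/4)W$. By (5), the rate is at least $(N\nu/4)/(3N)=\nu/12$. Adding the remaining blocks cannot decrease the rate.

The constraint $\sum_iw_ia_ia_i^T\preceq I$ says that $W^{-1}\succeq M$, so $\nu\le\mu_{\rm full}$. We also have
$$\nu\,g^TS^{-1}g\le\sum_iw_ig_i^2\le\tau\max_ig_i^2/L_i,$$
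so $\nu\le\tau\mu_1$.

Conversely, (6) for single coordinates gives a diagonal $W'\succeq(2\bar\mu/\pi)S^{-1}$ with $\sum_iw_i'L_i=\tau$. The definition of $\mu_{\rm full}$ gives a diagonal $W''$ with $\bar\mu S^{-1}\preceq W''\preceq M^{-1}$. Their entrywise minimum $\widehat W$ lies in $\mathcal W^*$. Split any $g$ as $g'+g''$, where $g'$ keeps the coordinates with $w_i'\le w_i''$. Then
$$g^T\widehat Wg\ge\frac{2\bar\mu}\pi\big(g'^TS^{-1}g'+g''^TS^{-1}g''\big)\ge\frac{\bar\mu}\pi\,g^TS^{-1}g,$$
so $\nu\ge\bar\mu/\pi$. ∎

Linear speedup up to a spectral threshold is familiar from guarantees for randomized methods (Bradley et al., 2011; Richtárik and Takáč, 2016). Theorem 7 shows that this describes the best greedy scheme on every instance.

It also limits the benefit of learning the diagonal matrices online, which Nutini et al. (2022) propose. The vector from Lemma 2 works for all of $\mathcal W^*$ at once. By Proposition 1, every strongly convex quadratic therefore has a starting point from which halving the error takes at least $1/(4\pi\bar\mu)$ updates (3). This holds however the blocks and valid diagonal matrices are chosen during the run.

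We now require disjoint blocks. Let $J$ be the smallest integer $J\ge2$ with $J^J\ge n/\tau$, so that $J=\Theta(\log N/\log\log N)$ for large $N$.

**Theorem 8.** *For all positive-definite $M$ and $S$, some GSD scheme on a partition into $N$ blocks has rate at least $\nu/\min\{\tau,16(J+1)\}$. Consequently,*
$$\mu^{\rm VB}_{\rm GSD}\le\frac\pi2\min\{\tau,\,16(J+1)\}\;\mu^{\rm FB}_{\rm GSD}.$$

**Proof.** Let $\lambda(b)=\|\sum_{i\in b}v_iv_i^T\|$. For any partition, the choice $H_{b,i}=\lambda(b)/w_i$ is valid by (4), and it gives $\sum_b\lambda(b)P_b=W$. By (5), the rate satisfies

$$\mu\ge\frac{\nu}{\sum_b\lambda(b)}.\tag{9}$$

Every partition has $\sum_b\lambda(b)\le\sum_iq_i\le\tau$.

For $0\le k<J$, let class $k$ contain the coordinates with $J^{-k-1}<q_i\le J^{-k}$. Let class $J$ contain those with $q_i\le J^{-J}$. Write $n_k$ for the size of class $k$.

Using (P), split class $k$ into $J^k$ groups with $\lambda\le4J^{-k}$. Cut these groups into at most $J^k+n_k/\tau$ pieces of size at most $\tau$. By (8), the sum of $\lambda$ over all pieces is at most
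$$4\sum_{k=0}^J\Big(1+\frac{J^{-k}n_k}\tau\Big)\le4\Big(J+1+\frac{J\sum_iq_i}\tau+\frac{J^{-J}n}\tau\Big)\le8(J+1).$$

Finally, list the pieces one after another and cut the list into blocks of size $\tau$ (the last may be smaller). Each piece meets at most two blocks. Since $\lambda$ is monotone and subadditive, the sum at most doubles. ∎

All the partitions in this section are certified through (5). Sampling their blocks with probabilities proportional to $y_b$ therefore gives the same guarantees in expectation, without greedy selection.

## 5. Lower Bounds for Fixed Blocks

### 5.1 Gradient and Diagonal Updates

Our examples consist of groups of nearly identical variables, with group sizes growing geometrically. A variable block can update one variable from every group. A partition cannot keep doing this, because the small groups run out of variables long before the large ones are covered.

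**Theorem 9.** *Let $r$ be an integer with $2\le r\le\tau$.*

*(a) If $n\ge2^{r+1}$, some strongly convex quadratic on $\mathbb R^n$ has $\mu^{\rm VB}_{\rm GSL}\ge\frac1{4n}$ and $\mu^{\rm FB}_{\rm GSL}\le\frac2{rn}$.*

*(b) If $n\ge\tau r^r$, some strongly convex quadratic on $\mathbb R^n$ has $\mu^{\rm VB}_{\rm GSL}\ge\frac1{4n}$ and $\mu^{\rm FB}_{\rm GSD}\le\frac3{rn}$.*

**Proof.** We choose disjoint sets of coordinates, which we call components. For (a), take one component of each size $2,4,\dots,2^r$. For (b), take $t=\lfloor\tau/r\rfloor$ components of each size $r,r^2,\dots,r^r$. In both cases there are at most $\tau$ components, and their total size is at most $n$.

Let the Hessian $A$ be block diagonal, with
$$A_{CC}=\mathbf 1\mathbf 1^T+\frac{|C|}{2n}I$$
on each component $C$, and the identity on the unused coordinates.

*Variable blocks.* Given $g$, form a block by taking a coordinate with the largest $|g_i|$ from each component. Its sub-Hessian is diagonal with entries at most $3/2$, so
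$$\sum_C\max_{i\in C}g_i^2\le\tfrac32\|g\|_{\mathcal B}^2.$$
Each unused coordinate has $g_i^2\le\|g\|_{\mathcal B}^2$. Since $A_{CC}^{-1}\preceq(2n/|C|)I$, we obtain
$$g^TA^{-1}g\le2n\sum_C\max_{i\in C}g_i^2+n\|g\|_{\mathcal B}^2\le4n\|g\|_{\mathcal B}^2.$$

*Fixed blocks.* Fix a partition with valid diagonal matrices, and let $\mu$ be its rate. Below we consider only the blocks that meet a component. For such a block define
$$h_b=\max_C\ \max_{i\in b\cap C}\frac{H_{b,i}}{|C|}.$$

For $i\in C$, the Sherman–Morrison formula and $|C|\ge2$ give
$$(A^{-1})_{ii}=\frac{2n}{|C|}\Big(1-\frac1{|C|+|C|/(2n)}\Big)\ge\frac n{|C|}.$$
In each block choose a coordinate $i$ attaining $h_b$, and set $g_i=\pm\sqrt{H_{b,i}}$ with independent uniform signs. Set the other entries of $g$ to zero. Then $\|g\|_{\mathcal B}=1$, and so

$$\frac1\mu\ge\mathbb E[g^TA^{-1}g]\ge n\sum_bh_b.\tag{10}$$

Testing $H_b\succeq A_{bb}$ on the indicator vector of $b\cap C$ gives $\sum_{i\in b\cap C}H_{b,i}\ge|b\cap C|^2$. So whenever $b$ meets $C$,

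$$|b\cap C|\le\max_{i\in b\cap C}H_{b,i}\le h_b|C|.\tag{11}$$

Define the coverage of $b$ by $c(b)=\sum_C|b\cap C|/|C|$. Because the blocks form a partition, $\sum_bc(b)$ equals the number of components. Let $s$ be the smallest size of a component that $b$ meets.

In case (a) we have $H_b=L_bI$, so $h_b=L_b/s$. By (11),
$$c(b)\le L_b\Big(\frac1s+\frac1{2s}+\cdots\Big)\le2h_b.$$
There are $r$ components, so $\sum_bh_b\ge r/2$.

In case (b), (11) gives $h_b\ge1/s$ and shows that the components of size $s$ contribute at most $th_b$ to $c(b)$. The other components met by $b$ have size at least $rs$. Together they contribute at most $\tau/(rs)\le2th_b$. Thus $c(b)\le3th_b$. There are $tr$ components, so $\sum_bh_b\ge r/3$.

Substituting these bounds into (10) completes the proof. ∎

**Corollary 10.** *Let $2\le\tau\le n$. Taking suprema over strongly convex quadratics on $\mathbb R^n$,*
$$\sup\frac{\mu^{\rm VB}_{\rm GSL}}{\mu^{\rm FB}_{\rm GSL}}=\Theta(\min\{\tau,\log n\}),\qquad\sup\frac{\mu^{\rm VB}_{\rm GSD}}{\mu^{\rm FB}_{\rm GSD}}=\Theta(\min\{\tau,J\}),$$
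*with absolute constants.*

**Proof.** The upper bounds are Theorems 6 and 8. For the lower bounds, use Theorem 9 with $r=\min\{\tau,\lfloor\log_2n\rfloor-1\}$ in (a) and $r=\min\{\tau,J-1\}$ in (b), noting that $\mu^{\rm VB}_{\rm GSD}\ge\mu^{\rm VB}_{\rm GSL}$. If $r<2$, the claimed order is a constant, and both ratios are always at least one. ∎

By Theorem 7, $3N$ overlapping blocks are within a constant of the best GSD rate. The logarithmic GSD gap therefore comes from requiring the blocks to be disjoint.

### 5.2 Matrix Updates

For completeness, we check that the example of Tu et al. (2017) also applies to greedy selection. Let $2\le\tau<n$ and $A=I+K\mathbf 1\mathbf 1^T$ with $K\ge1$.

Given a partition, take $g\ne0$ that is constant on each block and sums to zero. Then $g^TA^{-1}g=\|g\|^2$ and $g_b^TA_{bb}^{-1}g_b\le\|g\|^2/K$. Hence $\mu^{\rm FB}_{\rm GSQ}\le1/K$.

With variable blocks, pairs give $\|g\|_{\mathcal B}^2\ge(g_i-g_j)^2/2$, and singletons give $\|g\|_{\mathcal B}^2\ge g_i^2/(1+K)$. Writing $\bar g$ for the mean of the entries of $g$,
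$$g^TA^{-1}g=\frac1n\sum_{i<j}(g_i-g_j)^2+\frac{n\bar g^2}{1+nK}\le(n+1)\|g\|_{\mathcal B}^2.$$
So $\mu^{\rm VB}_{\rm GSQ}\ge1/(n+1)$, and the ratio is unbounded as $K$ grows.

## 6. Practical Issues

### 6.1 Limits of Sorting and of Tractable GSD

Let $n=\tau^2$, and let $A$ consist of $\tau$ diagonal blocks $I+\mathbf 1\mathbf 1^T$, each on a component of size $\tau$. Consider a partition in which every block takes one variable from each component. It has $L_b=2$, so its GSL rate is at least $1/(2\tau)$ by (5).

Now let $D$ be any diagonal matrix that is valid on each component. Testing on indicator vectors gives $\sum_iD_{ii}\ge\tau^3$. Take $g_i=\pm\sqrt{D_{ii}}$ with independent uniform signs. Any scheme using $D$ has $\|g\|_{\mathcal B}^2\le\tau$. Since $(A^{-1})_{ii}\ge1/2$, we also have $\mathbb E[g^TA^{-1}g]\ge\tau^3/2$. The rate is therefore at most $2/\tau^2$.

This has two consequences. First, tractable GSD with variable blocks can be $\tau/4$ times *slower* than GSL with fixed blocks. Second, all $L_i$ are equal here, so sorting may return the components as its blocks and lose the same factor.

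### 6.2 Sorting Followed by Shuffling

Polynomial-time algorithms for the Kadison–Singer problem have recently appeared (for example, Ezeunala and Jiang, 2026). If a factor of $\log n$ is acceptable, a much simpler procedure is available.

1. Solve (7), and set $q_i=w_iL_i$ and $\ell=\lceil\log_2N\rceil$.
2. For $0\le k<\ell$, put the coordinates with $2^{-k-1}<q_i\le2^{-k}$ in class $k$. Put the rest in class $\ell$.
3. If class $k$ has $n_k>0$ coordinates, send each one independently and uniformly to one of $r_k=\lceil n_k/\tau\rceil$ bins.
4. Cut each bin into as few blocks as possible, and set $H_{b,i}=\lambda(b)/w_i$ as in Theorem 8.

**Proposition 11.** *With probability at least $1/2$, this partition has rate at least $\nu/(52\ln n+16)$.*

**Proof.** We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). For independent positive semi-definite $d\times d$ matrices with $\|X_i\|\le R$, it gives
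$$\mathbb E\Big\|\sum_iX_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EX_i\Big\|+R\ln d.$$

For $i$ in class $k$, let $X_i$ be block diagonal with one $n\times n$ block per bin. It equals $v_iv_i^T$ in the bin chosen for $i$ and zero elsewhere. Here $d\le n^2$ and $R=2^{-k}$. So the largest value of $\lambda$ over the bins has expectation at most $2/r_k+2^{1-k}\ln n$.

Class $k$ produces at most $2r_k$ blocks. By (8),
$$\sum_k2^{-k}r_k\le2+\frac{2\sum_iq_i}{\tau}+\frac{2^{-\ell}n}{\tau}\le5.$$
Therefore
$$\mathbb E\sum_b\lambda(b)\le4(\ell+1)+20\ln n\le26\ln n+8.$$
Markov's inequality and (9) give the result. ∎

When $S=\sigma I$, no semidefinite program is needed. The optimum in (7) is attained at $W=wI$ with $w=\min\{1/\|M\|,\ \tau/\sum_iL_i\}$. The procedure then groups the variables by $L_i$, shuffles within each group, and takes the usual step $1/L_b$. By Theorem 7, its guarantee is within $O(\log n)$ of that of every GSD scheme with variable blocks.

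## 7. Discussion

Our results concern worst-case rates and the best partition, and we have not optimized the constants. They are compatible with the gains that Nutini et al. (2022) observe over particular partitions and from particular starting points.

The quadratic form in (2) is essential. To see this, let $\|g\|_{(\tau)}^2$ be the sum of the $\tau$ largest squared entries of $g$. Let $f$ be the convex conjugate of $h/2$, where $h(g)=\|g\|^2+N\|g\|_{(\tau)}^2$. Then (1) holds with $M=I$, every vector is a gradient of $f$, and homogeneity gives $f(x)-f^*=h(\nabla f(x))/2$.

For this function, GS with variable blocks and $H_b=I$ has PL constant at least $1/(2N)$ in the norm $\|\cdot\|_{\mathcal B}$. For any partition, placing a single one in each of $s=\min\{\tau,N\}$ blocks shows that the PL constant is at most $1/(Ns)$. So for general PL functions, the two constants can differ by a factor of order $\min\{\tau,N\}$.

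Our analysis does not cover line-searches or momentum. An exact line-search along the block gradient lies between GSL, where the gap is logarithmic, and GSQ, where it is unbounded. We do not know the size of the gap in that case.
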